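# Exact Asymptotics and Bayes Optimal Exponents for $\ell_{2,r}$–$\ell_{2,p}$ Feature Selection with Many Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature selection with an $\ell_{2,r}$ loss $(0<r\le2)$ and an $\ell_{2,p}$ penalty $(0<p\le1)$ is non-convex in both terms when $r,p<1$. We characterize its global minimizers in a linear model with an i.i.d. Gaussian design. The numbers of samples and features grow proportionally, and the signal and noise are spread over a growing number of responses. For all exponents, the minimum value, the row norms and the estimation error are determined by a scalar variational problem, and the minimum can be approached in polynomial time. We use this result to choose the exponents for a row-sparse Gaussian signal in Gaussian noise with signal-to-noise ratio $\beta$. The Bayes risk can be attained only if $2/(2+\beta)<p<1$ and, when there are enough features, only if $r>p$. For sufficiently sparse signals and enough features, we determine the optimal exponents up to boundary cases, in closed form for $r\le1$ and $r=2$.

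## 1. Introduction

Row-sparse regression selects features that are shared by several responses. MTFS combines least squares with an $\ell_{2,1}$ penalty (Obozinski et al., 2006), and RK1U uses an $\ell_{2,p}$ penalty instead (Zhang et al., 2014). RFS and its extension E-RFS use one exponent in both the loss and the penalty (Nie et al., 2010; Wang & Chen, 2013). Peng and Fan (2017) allowed a loss exponent $r$ different from $p$ and applied iteratively reweighted least squares (IRLS). They tuned $r$ by cross-validation and left the optimal choice of $r$ and $p$ open.

Answering this question requires knowing what the minimizer does. Exact high-dimensional descriptions exist for convex problems (Bayati & Montanari, 2012; Thrampoulidis et al., 2018), including the multivariate group Lasso (arXiv:2612.44434). For $p<1$ the problem is strongly NP-hard (Chen et al., 2014), and less is known. Zheng et al. (2017) analyze message passing and use the replica method for the global $\ell_p$ minimizer. Vilucchio et al. (2025) prove the replica formula for non-convex generalized linear models under a stability condition. Liu et al. (2026) characterize stationary points reached by message passing.

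We treat global minimizers with no stability condition. In exchange, we assume a Gaussian design and a growing number of responses (Assumption A). We obtain three results.

1. The non-convex problem has an explicit scalar limit, which gives the row norms and the estimation error of every near-minimizer (Theorem 1).
2. A polynomial-time initialization brings IRLS within any fixed tolerance of the minimum per sample (Theorem 2).
3. For a row-sparse Gaussian signal in Gaussian noise, we find necessary conditions on the exponents for Bayes optimality (Theorem 3). For sufficiently sparse signals we find a sharp condition (Theorem 4). When there are enough features, equal exponents are never optimal.

The proof uses the half-quadratic form of the objective (Geman & Reynolds, 1992) and deterministic equivalents for random matrices (Hachem et al., 2007). The new step is that, with many responses, the deterministic equivalent holds simultaneously for all IRLS weights in any fixed positive range. It therefore survives a non-convex minimization over those weights. The simplification of state evolution for large blocks was observed earlier by Donoho et al. (2013).

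## 2. The feature selection model and its scalar limit

Let $X\in\mathbb R^{m\times n}$, $Y\in\mathbb R^{m\times c}$ and $W\in\mathbb R^{n\times c}$ have rows $x_j$, $y_j$ and $w_i$. For fixed $0<r\le2$, $0<p\le1$ and $\lambda>0$, we minimize

$$\mathcal J(W)=\frac2r\sum_{j=1}^m\|x_jW-y_j\|^r+\frac{2\lambda}p\sum_{i=1}^n\|w_i\|^p. \tag{1}$$

This is the objective of Peng and Fan (2017), up to a constant factor and a rescaling of $\lambda$. Put

$$q=\frac p{2-p},\qquad s=\frac r{2-r},\qquad \phi(\gamma)=\frac{\lambda^{1+q}\gamma^q}q,\qquad \psi(\delta)=\frac{\delta^s}s.$$

For $r=2$ we set $1/s=0$, and $\psi$ is $0$ on $[0,1]$ and $+\infty$ beyond. With $0/0=0$,

$$\mathcal J(W)=\min_{\gamma,\delta\ge0}\ \sum_i\Big[\frac{\|w_i\|^2}{\gamma_i}+\phi(\gamma_i)\Big]+\sum_j\Big[\frac{\|x_jW-y_j\|^2}{\delta_j}+\psi(\delta_j)\Big]. \tag{2}$$

The minimum is attained at $\gamma_i=\|w_i\|^{2-p}/\lambda$ and $\delta_j=\|x_jW-y_j\|^{2-r}$. We call these *the weights of $W$*.

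**Assumption A.**

1. $m\to\infty$, $n/m\to\nu\in(0,\infty)$, and $X$ has i.i.d. $\mathcal N(0,1/m)$ entries.
2. $Y=XW^\circ+N$ with deterministic $W^\circ$ and $N$. Let $\theta_i$ and $\tau_j$ be their squared row norms. The empirical laws of $(\theta_i)$ and $(\tau_j)$ converge weakly, together with their means, to the laws of integrable variables $\theta$ and $\tau\ge\tau_{\min}>0$.
3. $\|W^\circ\|_{\rm op}+\|N\|_{\rm op}=o(\sqrt m)$.

Condition 3 forces $c\to\infty$, but at no particular rate. Random $W^\circ,N$ independent of $X$ are covered by conditioning. Outliers correspond to large values of $\tau$. Throughout, $o(\cdot)$ is understood in probability.

A *profile* $\pi$ is a pair of joint laws of $(\theta,\gamma)$ and $(\tau,\delta)$, with the given first marginals and $\gamma,\delta\in[0,\infty)$. The limit problem is

$$V=\inf_{\pi,\ a>0,\ b\ge0}\ \mathcal F(\pi,a,b),\qquad \mathcal F=\nu\,\mathbb E\Big[\frac\theta{\gamma+a}+\phi(\gamma)\Big]+\mathbb E\Big[\frac\tau{\delta+b}+\psi(\delta)\Big], \tag{3}$$

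subject to

$$\mathbb E\frac a{\delta+b}\le1,\qquad b\le\nu\,\mathbb E\frac{a\gamma}{a+\gamma}. \tag{4}$$

The associated risk is

$$\mathcal R(\pi,a)=\nu\,\mathbb E\Big[(\lambda\gamma)^{1+q}-\frac{2\theta\gamma}{\gamma+a}+\theta\Big]. \tag{5}$$

## 3. A global initialization for IRLS

For positive weights, write $\Gamma=\operatorname{diag}(\gamma)$, $\Delta=\operatorname{diag}(\delta)$ and $D=\operatorname{diag}(\gamma,\delta)$. IRLS alternates between updating the weights and computing

$$W(D)=\Gamma X^T(X\Gamma X^T+\Delta)^{-1}Y.$$

This is alternating minimization of Eqn. (2), so it never increases $\mathcal J$.

Let $(a_D,b_D)$ solve Eqn. (4) with both equalities, for the empirical law of the weights and with $n/m$ in place of $\nu$. The solution is unique by Lemma 1 below. Let $\xi_i$ be the $i$-th column of $X$. The scores in Algorithm 1 are centered versions of the multichannel correlations of Gribonval et al. (2008).

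**Algorithm 1. Initialization with an integer resolution $L$**

1. Compute $\hat\theta_i=\|\xi_i^TY\|^2-\|Y\|_F^2/m$ and $\hat\tau_j=\|y_j\|^2-\frac1m\sum_i\hat\theta_i$.
2. Enumerate all pairs of histograms for $\gamma$ and $\delta$ on $\{1/L,2/L,\dots,L\}$. For each pair, assign larger weights to larger scores.
3. Keep the $D$ that minimizes $\sum_i[\hat\theta_i/(\gamma_i+a_D)+\phi(\gamma_i)]+\sum_j[\hat\tau_j/(\delta_j+b_D)+\psi(\delta_j)]$.
4. Output $W(D)$, or any later IRLS iterate started from it.

## 4. Asymptotic analysis

Call a profile *boxed* if $\gamma,\delta\in[\epsilon,L]$ for some $0<\epsilon<L$.

**Lemma 1.** *(i) For a boxed profile, exactly one pair $(a_\pi,b_\pi)$ gives equality in both parts of Eqn. (4). It dominates every feasible pair and, on a fixed box, depends continuously on $\pi$ and $\nu$.*

*(ii) $V$ is the infimum of $\mathcal F(\pi,a_\pi,b_\pi)$ over boxed profiles.*

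*(iii) Let $M_\phi(t,a)=\min_{\gamma\ge0}\{t/(\gamma+a)+\phi(\gamma)\}$, and define $M_\psi$ likewise. Then*

$$V=\inf_{a,b>0}\ \sup_{u,v\ge0}\Big\{\nu\,\mathbb EM_\phi(\theta+u,a)+\mathbb EM_\psi(\tau+v,b)-u\frac{\nu a-b}{a^2}-\frac va\Big\}. \tag{6}$$

*Proof.* (i) Put $h(a)=\nu\mathbb E[\gamma/(\gamma+a)]$ and $\Psi(a)=\mathbb E[1/(\delta/a+h(a))]$. The function $\Psi$ increases continuously and strictly from $0$ to $\infty$. The equalities say that $\Psi(a)=1$ and $b=ah(a)$.

A feasible pair has $b\le ah(a)$, hence $\Psi(a)\le1$. Since $ah(a)$ is increasing, the pair is dominated. The solution lies in $[\epsilon,(1+\nu)L]\times[0,\nu L]$, so continuity follows from uniqueness and compactness.

(ii) Take a feasible triple with finite value. Replacing $\gamma,\delta$ by $\max(\gamma,\epsilon),\max(\delta,\epsilon)$ preserves feasibility and costs at most $\nu\phi(\epsilon)+\psi(\epsilon)$. After this change, $\Psi(a')<1$ for every $a'<a$.

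Now truncate the weights at $L$. By dominated convergence, $(a',a'h(a'))$ is feasible for the truncated profile when $L$ is large. Letting $L\to\infty$ and then $a'\uparrow a$ incurs no further cost.

(iii) By (ii) we may take $b>0$. The second constraint in Eqn. (4) reads $\nu\mathbb E[1/(\gamma+a)]\le(\nu a-b)/a^2$. For fixed $a,b$, Eqn. (3) thus splits into two linear problems over joint laws, each with one constraint.

If $b<\nu a$, large weights are strictly feasible, and Lagrange duality gives the supremum in Eqn. (6). If $b\ge\nu a$, both sides are infinite, because $M_\phi(t,a)\to\infty$ as $t\to\infty$. For $r=2$ the second problem is solved directly by $\delta=1$. □

The function $M_\phi(t,a)$ is the Moreau envelope of the penalty at a row of norm $\sqrt t$. So Eqn. (6) has the replica-symmetric form familiar from convex problems.

Let $A=[X,I_m]$. Identify $W$ with the stacked matrix $U=[W;\,Y-XW]$, whose rows are $u_k$, and put $U^\circ=[W^\circ;N]$. Then $AU=AU^\circ=Y$. Define

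$$Q(U,D)=\sum_k\frac{\|u_k\|^2}{d_k},\qquad \Phi(D)=\sum_i\phi(\gamma_i)+\sum_j\psi(\delta_j),\qquad T(D)=\min_{AU=Y}Q(U,D).$$

Let $P=P(D)$ be the orthogonal projection onto the row space of $B=AD^{1/2}$. The minimum defining $T(D)$ is attained at $U(D)=D^{1/2}PD^{-1/2}U^\circ$, which corresponds to $W(D)$.

**Lemma 2.** *Under Assumption A, fix $0<\epsilon<L$. Uniformly over all $D$ with diagonal entries in $[\epsilon,L]$,*

$$T(D)=\sum_i\frac{\theta_i}{\gamma_i+a_D}+\sum_j\frac{\tau_j}{\delta_j+b_D}+o(m),\qquad \langle W(D),W^\circ\rangle=\sum_i\frac{\theta_i\gamma_i}{\gamma_i+a_D}+o(m). \tag{7}$$

*Proof.* *Diagonal of $P$.* Fix $D$ and put

$$K=X\Gamma X^T+\Delta,\quad \tilde K=\Gamma^{-1}+X^T\Delta^{-1}X,\quad t=\tfrac1m\operatorname{tr}K^{-1},\quad \tilde t=\tfrac1m\operatorname{tr}\tilde K^{-1}.$$

Let $K_i$ omit feature $i$ and let $\tilde K_j$ omit sample $j$. Set $t_i=\xi_i^TK_i^{-1}\xi_i$ and $\tilde t_j=x_j\tilde K_j^{-1}x_j^T$. The Woodbury identity gives

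$$P_{ii}=\frac{\gamma_it_i}{1+\gamma_it_i},\quad (\tilde K^{-1})_{ii}=\frac{\gamma_i}{1+\gamma_it_i},\quad (K^{-1})_{jj}=\frac1{\delta_j+\tilde t_j},\quad P_{n+j,n+j}=\frac{\delta_j}{\delta_j+\tilde t_j}.$$

All these inverse matrices have norm at most $\max(L,1/\epsilon)$. Omitting one rank-one term changes their traces by at most that amount. By the variance formula for Gaussian quadratic forms, $t_i-t$ and $\tilde t_j-\tilde t$ are therefore $O(m^{-1/2})$ in $L^2$.

Summing the two middle identities shows that $(1/t,\tilde t)$ satisfies the equations for $(a_D,b_D)$ up to $o(1)$. By uniqueness and compactness, as in Lemma 1(i), it lies within $o(1)$ of that pair. Hence, uniformly in $i$, $j$ and $D$,

$$\mathbb E\Big|P_{ii}-\frac{\gamma_i}{\gamma_i+a_D}\Big|\to0,\qquad \mathbb E\Big|P_{n+j,n+j}-\frac{\delta_j}{\delta_j+b_D}\Big|\to0. \tag{8}$$

*Means.* Both quantities in Eqn. (7) have the form $f=\langle M,PM'\rangle$. Here $M'=D^{-1/2}U^\circ$, and $M$ is either $M'$ or $D^{1/2}[W^\circ;0]$.

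Changing the sign of a column or row of $X$ preserves its law and conjugates $P$ by the corresponding sign matrix. So $\mathbb EP$ is diagonal, and Eqn. (8) shows that $\mathbb Ef$ has the value claimed in Eqn. (7).

*Concentration.* The differential of $P$ is

$$dP=(I-P)\,dB^T(BB^T)^{-1}B+\text{its transpose}. \tag{9}$$

Since $BB^T\succeq\epsilon I$, we have $\|dP\|_F\le2\sqrt{L/\epsilon}\,\|dX\|_F$. As a function of the standard Gaussian matrix $\sqrt mX$, the quantity $f$ is therefore Lipschitz with constant

$$\Lambda_m=O\big(\|M\|_{\rm op}\|M'\|_F/\sqrt m\big)=o(\sqrt m).$$

For each $\eta>0$, Gaussian concentration gives

$$\Pr(|f-\mathbb Ef|>\eta m)\le2\exp\big(-\eta^2m^2/(2\Lambda_m^2)\big).$$

This is smaller than $e^{-Cm}$ for every fixed $C$, once $m$ is large.

*Uniformity.* A grid of fixed mesh $\zeta$ in the sup norm has $e^{O(m)}$ points, so a union bound covers it. Varying $D$ gives $dB=BD^{-1/2}d(D^{1/2})$. By Eqn. (9), moving to the nearest grid point changes $P$ by $O(\zeta)$ in operator norm, and hence $f$ by $O(\zeta m)$. The right sides of Eqn. (7), divided by $m$, are uniformly continuous in $D$ by Lemma 1(i). Letting $\zeta\to0$ completes the proof. □

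**Lemma 3.** *There are $\eta_0,C>0$ such that, with probability tending to one, every matrix $H$ with $n+m$ rows and every index set $I$ with $|I|\le\eta_0m$ satisfy*

$$\|H\|_F\le C\big(\|H_{I^c}\|_F+\|AH\|_F\big).$$

*Proof.* The singular values of an $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$ lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$, except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001). Thus $\|X\|_{\rm op}=O(1)$.

For small $\eta_0$, a union bound also covers every submatrix of $X$ with at most $\eta_0m$ columns and at least $(1-\eta_0)m$ rows. All of these have smallest singular value at least $1/2$. Consequently the column submatrices $A_I$ have smallest singular value bounded below. The claim follows from $A_IH_I=AH-A_{I^c}H_{I^c}$. □

**Theorem 1.** *Under Assumption A, for all $0<r\le2$, $0<p\le1$ and $\lambda>0$, we have $\min\mathcal J/m\to V$ in probability, and the infimum in Eqn. (3) is attained.*

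*Let $\hat W$ satisfy $\mathcal J(\hat W)\le\min\mathcal J+o(m)$, and let $\hat\pi$ be the empirical profile of its weights. Then the distance from $(\hat\pi,\|\hat W-W^\circ\|_F^2/m)$ to the set*

$$\{(\pi,\mathcal R(\pi,a)):\ (\pi,a,b)\text{ minimizes Eqn. (3)}\}$$

*tends to zero in probability. Profiles are compared in the bounded-Lipschitz metric.*

*Proof.* *Upper bound.* For a boxed profile $\pi$, choose deterministic weights $D$ whose empirical profiles converge to $\pi$. By Eqn. (2) and Lemma 2,

$$\mathcal J(W(D))\le T(D)+\Phi(D)=m\mathcal F(\pi,a_\pi,b_\pi)+o(m).$$

Lemma 1(ii) gives $\min\mathcal J\le mV+o(m)$.

*Lower bound.* Let $\hat U$ and $\hat D$ correspond to $\hat W$. Both $Q(\hat U,\hat D)$ and $\Phi(\hat D)$ are $O(m)$. So for a fixed $L_0$, the set $I=\{k:\hat d_k>L_0\}$ has at most $\eta_0m$ elements, and $\|\hat U_{I^c}\|_F^2=O(m)$. Lemma 3 yields $\|\hat U\|_F^2\le Cm$.

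Let $D'$ be $\hat D$ clipped to $[\epsilon,L]$, where $\epsilon<1<L_0<L$. Raising a weight to $\epsilon$ costs at most $\phi(\epsilon)$ or $\psi(\epsilon)$. Lowering it to $L$ costs at most $\|\hat u_k\|^2/L$. Using the Pythagorean identity for $Q(\cdot,D')$, we get

$$T(D')+\Phi(D')+Q(\hat U-U(D'),D')=Q(\hat U,D')+\Phi(D')\le\mathcal J(\hat W)+\omega m, \tag{10}$$

where $\omega=C(1/L+\phi(\epsilon)+\psi(\epsilon))$. Here and below, $C$ does not depend on $\epsilon$ or $L$.

Every limit of empirical profiles in the box is a boxed profile. Lemmas 1(i) and 2 therefore give $T(D')+\Phi(D')\ge mV-o(m)$. Since $\omega$ can be made arbitrarily small, $\min\mathcal J/m\to V$.

Eqn. (10) now also gives $Q(\hat U-U(D'),D')\le\omega m+o(m)$. We have $A(\hat U-U(D'))=0$ and $d'_k\le L_0$ outside $I$, so Lemma 3 implies

$$\|\hat U-U(D')\|_F^2\le C\omega m+o(m). \tag{11}$$

*Limit profiles.* Pass to a subsequence on which the preceding convergences hold almost surely for all rational $\epsilon,L$, and fix an outcome. The profiles $\hat\pi$ are tight because $\Phi(\hat D)=O(m)$. Let $\pi$ be the limit along a further subsequence. Its clipped version $\pi'$ satisfies $\mathcal F(\pi',a_{\pi'},b_{\pi'})\le V+\omega$.

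Let $\epsilon\to0$ and $L\to\infty$. The numbers $a_{\pi'}$ stay away from zero, because

$$\tau_{\min}/a_{\pi'}=\tau_{\min}\,\mathbb E\frac1{\delta'+b_{\pi'}}\le V+\omega.$$

They stay bounded, since otherwise $\delta'/a_{\pi'}\to0$ and $h(a_{\pi'})\to0$, which contradicts $\Psi(a_{\pi'})=1$ by Fatou's lemma. Also $b_{\pi'}\le\nu a_{\pi'}$. Take a limit point $(a,b)$. Fatou's lemma and bounded convergence show that $(\pi,a,b)$ is feasible with value at most $V$. It is therefore a minimizer.

*Risk.* By Eqns. (7) and (11), $\langle\hat W,W^\circ\rangle/m\to\nu\mathbb E[\theta\gamma/(\gamma+a)]$. Since $\|\hat w_i\|^2=(\lambda\hat\gamma_i)^{1+q}$, it remains to prove that these squared norms are uniformly integrable.

Given a set $S$ of at most $\eta m$ features, obtain $D''$ from $D'$ by doubling the weights in $S$. Testing the definition of $T(D'')$ with $U(D')$ gives

$$\|W(D')_S\|_F^2\le2L\,\big(T(D')-T(D'')\big).$$

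Apply Lemma 2 on $[\epsilon,2L]$ and Lemma 1(i). The right side, divided by $m$, vanishes uniformly in $S$ as $m\to\infty$ and then $\eta\to0$. Eqn. (11) transfers this bound to $\hat W$ up to $C\omega$, which is arbitrarily small. This proves Eqn. (5) along the subsequence, and the theorem follows. □

**Theorem 2.** *Under Assumption A, for every $\eta>0$ and every sufficiently large fixed $L$, Algorithm 1 runs in polynomial time. With probability tending to one, its output satisfies $\mathcal J\le\min\mathcal J+\eta m$.*

*Proof.* Write $Y=\xi_iw_i^\circ+Y_i$, where $Y_i$ is independent of $\xi_i$ and $\|Y_i\|_{\rm op}\le\|A\|_{\rm op}\|U^\circ\|_{\rm op}$. Then $\xi_i^TY=\|\xi_i\|^2w_i^\circ+\xi_i^TY_i$.

Given $Y_i$, the variable $\|\xi_i^TY_i\|^2$ has mean $\|Y_i\|_F^2/m$ and variance at most $2\|Y_i\|_{\rm op}^2\|Y_i\|_F^2/m^2$. The inner product $\langle\xi_i^TY_i,w_i^\circ\rangle$ has mean zero and variance at most $\theta_i\|Y_i\|_{\rm op}^2/m$. Condition 3 of Assumption A now gives $\mathbb E|\hat\theta_i-\theta_i|=o(1+\theta_i)$, uniformly in $i$.

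The same computation for $y_j=x_jW^\circ+N_j$ gives $\|y_j\|^2=\tau_j+\frac1m\sum_i\theta_i+o(1+\tau_j)$ in $L^1$. Hence

$$\sum_i|\hat\theta_i-\theta_i|+\sum_j|\hat\tau_j-\tau_j|=o(m).$$

By Lemma 2, the criterion in step 3 equals $T(D)+\Phi(D)+o(m)$, uniformly on the grid. The pair $(a_D,b_D)$ depends only on the histograms, so sorting gives the best assignment for each pair of histograms. There are $m^{O(L^2)}$ such pairs.

By Lemma 1, the minimum of the criterion is at most $(V+\eta/2)m+o(m)$ when $L$ is large. Eqn. (2) and Theorem 1 complete the proof. □

## 5. Choice of the exponents

### 5.1 The Bayes risk and a reduced problem

Throughout this section we use the following model.

**Model B.** The design is as in Assumption A, and $c\to\infty$. There are $k$ relevant rows of $W^\circ$, with $k/m\to\kappa\in(0,\nu)$ and i.i.d. $\mathcal N(0,\theta_0/c)$ entries. The other rows are zero. The entries of $N$ are i.i.d. $\mathcal N(0,\tau_0/c)$, and $X,W^\circ,N$ are independent. The signal-to-noise ratio is $\beta=\theta_0/\tau_0\in(0,\infty)$.

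Assumption A then holds in probability. Let $\ell_*\in(0,\min(1,1/\kappa))$ solve

$$\frac{\ell_*}{1-\ell_*}=\beta(1-h_*),\qquad h_*=\kappa\ell_*,$$

and put $R_*=\kappa\theta_0(1-\ell_*)$. Let $W_*$ be the posterior mean of an oracle that knows the relevant features.

**Lemma 4.** *In empirical law, the squared row norms of $W_*$ on the relevant features converge to $\theta_0\ell_*$, and those of $XW_*-Y$ converge to $\tau_0(1-h_*)$. Every estimator satisfies*

$$\|\hat W-W^\circ\|_F^2=mR_*+(1+o(1))\|\hat W-W_*\|_F^2+o(m).$$

*Proof.* Delete the irrelevant features. Then $W_*=W(D)$ with $\gamma_i=\theta_0$ and $\delta_j=\tau_0$. Given $X$, the matrices $U(D)$ and $U^\circ-U(D)$ are independent. Their columns are independent Gaussian vectors with covariances $D^{1/2}PD^{1/2}/c$ and $D^{1/2}(I-P)D^{1/2}/c$.

By Eqn. (8), the diagonal entries of $P$ tend to $\ell_*$ on features and to $1-h_*$ on samples. This gives the row norms, and $\|W_*-W^\circ\|_F^2/m\to R_*$. Given the data, $\langle\hat W-W_*,W_*-W^\circ\rangle$ is centered Gaussian with variance at most $\theta_0\|\hat W-W_*\|_F^2/c$, so the cross term is negligible. □

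No estimator therefore has limiting error below $R_*$. We call $(r,p)$ **optimal** if, for some fixed $\lambda>0$, global minimizers of Eqn. (1) satisfy $\|\hat W-W^\circ\|_F^2/m\to R_*$ in probability. Define

$$\delta_*=\big(\tau_0(1-h_*)\big)^{1-r/2},\quad a_*=\frac{\delta_*}{1-h_*},\quad \gamma_*=\frac{a_*\ell_*}{1-\ell_*},\quad \lambda_*=\frac{(\theta_0\ell_*)^{1-p/2}}{\gamma_*}.$$

The *oracle triple* has $\gamma=\gamma_*$ on relevant features, $\gamma=0$ elsewhere, $\delta=\delta_*$, $a=a_*$ and $b=h_*a_*$.

**Lemma 5.** *If $(r,p)$ is optimal, then the oracle triple minimizes Eqn. (3) for $\lambda=\lambda_*$. If it is the only minimizer, then $(r,p)$ is optimal.*

*Proof.* Every minimizer has equality in both parts of Eqn. (4). Otherwise, raising $b$, or raising $a$ with $b=ah(a)$, would lower $\mathcal F$.

If $(r,p)$ is optimal, Lemma 4 gives $\|\hat W-W_*\|_F^2=o(m)$. The limiting profile thus has $\delta=\delta_*$, with $\lambda\gamma=(\theta_0\ell_*)^{1-p/2}$ on relevant features and $\gamma=0$ elsewhere. By Theorem 1 it belongs to a minimizer with $\mathcal R=R_*$.

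Eqn. (5) then forces $\gamma/(\gamma+a)=\ell_*$. The equalities in Eqn. (4) give $a=a_*$ and $b=h_*a_*$, and so $\lambda=\lambda_*$. The converse follows from Theorem 1 and Eqn. (5). □

We now reduce Eqn. (3) to three variables. For $0<q\le1$, let $f_q(\ell)=(\ell/(1-\ell))^q$ on $[0,1)$, and let $K_q=q^{-q}(1-q)^{q-1}$, with $K_1=1$. The function $f_q$ is strictly convex for $\ell>(1-q)/2$, and its tangent at $1-q$ passes through the origin. Its convex envelope is therefore

$$g_q(\ell)=\begin{cases}K_q\ell,&\ell\le1-q,\\ f_q(\ell),&\ell\ge1-q.\end{cases}$$

Among laws with a given positive mean, the constant law minimizes $\mathbb Ef_q$ exactly when that mean is at least $1-q$. It is then the unique minimizer.

Consider a triple with equalities in Eqn. (4). Let $\ell_1$ and $\ell_0$ be the means of $\gamma/(\gamma+a)$ on relevant and irrelevant features. Put

$$\mu=(\nu-\kappa)\ell_0,\qquad h=b/a=\kappa\ell_1+\mu\le1,\qquad z=a/a_*.$$

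For $h>0$, the variable $\delta/(\delta+b)$ has mean $1-h$. The envelope above when $s<1$, and Jensen's inequality when $s\ge1$ or $h=0$, show that the least value of $\mathbb E(\delta/a)^s$ is

$$G_s(h)=\begin{cases}(1-h)^s,&h\le s,\\ K_sh^s(1-h),&s<h\le1.\end{cases}$$

In the first case the unique minimizer is constant. Dividing $\mathcal F$ by $\tau_0/\delta_*$ and minimizing over profiles with given $z,\ell_1,\ell_0$ yields

$$F=\frac{(1-h_*)[1+\kappa\beta(1-\ell_1)]}z+\frac{\Lambda z^q}q\big[\kappa g_q(\ell_1)+(\nu-\kappa)g_q(\ell_0)\big]+\frac{(1-h_*)^{1-s}z^s}sG_s(h), \tag{12}$$

where $\Lambda=(\lambda/\lambda_*)^{1+q}\ell_*/f_q(\ell_*)$.

For $h<1$, put $y=z(1-h)/(1-h_*)$. When $h\le s$, Eqn. (12) becomes

$$F=\frac{(1-h)[1+\kappa\beta(1-\ell_1)]}y+\frac{\Lambda z^q}q\big[\kappa g_q(\ell_1)+(\nu-\kappa)g_q(\ell_0)\big]+(1-h_*)\frac{y^s}s. \tag{13}$$

For $r=2$, minimizers have $\delta=1$, so we fix $y=1$ and drop the last term. At $\lambda=\lambda_*$, the oracle triple has normalized value

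$$F_*=1+\frac{h_*}q+\frac{1-h_*}s.$$

### 5.2 Optimal exponents

Write $\chi(\ell)=K_q\ell^{1-q}(1-\ell)^q$, so that $\Lambda K_q=\chi(\ell_*)$ when $\lambda=\lambda_*$.

**Theorem 3.** *In Model B, every optimal pair satisfies*

$$\frac2{2+\beta}<p<1,\qquad r\ge\frac{2h_*}{1+h_*},\qquad \chi(\ell_*)\ge q.$$

*If $\nu\ell_*\ge1$, it also satisfies $r>p$.*

*Proof.* By Lemma 5, the oracle triple is a minimizer. Its constant weights must attain the two envelopes, so $\ell_*\ge1-q$ and $h_*\le s$. Since $\ell_*<\beta/(1+\beta)$, these inequalities give the lower bounds on $p$ and $r$.

Eqn. (13) is an upper bound for $F$ when $h>s$. At the oracle point, its derivative in $\mu$ at fixed $y$ and $\ell_1$ is

$$-\frac1{1-h_*}+\frac{h_*}{1-h_*}+\frac{\chi(\ell_*)}q=\frac{\chi(\ell_*)}q-1.$$

Hence $\chi(\ell_*)\ge q$. This excludes $p=1$, where $\chi(\ell_*)=1-\ell_*<1=q$.

Now suppose that $r\le p$ and $\nu\ell_*\ge1$. Then $s\le q$, so $F_*\ge1+1/q$. Consider the competitor with $a=b=a_*$ and $\delta=0$. Give weight $\gamma_*$ to all relevant features and to a further $(1-h_*)/\ell_*$ irrelevant features per sample. There are enough of these because $\nu\ell_*\ge1$. This triple is feasible and has normalized value $1+1/q$.

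Raise $\gamma/(\gamma+a)$ by $t/\kappa$ on the relevant features, and lower it on the chosen irrelevant ones so that $h=1$ is preserved. The penalty changes by $O(t^2)$, while the first term of Eqn. (12) decreases by $(1-h_*)\beta t$. For small $t>0$ the value is below $F_*$, a contradiction. □

To state a sharp condition for sparse signals, define

$$\chi_0=\frac{K_q\,\beta^{1-q}}{1+\beta},\qquad \chi_c(r,p)=\sup_{z>0,\ 0<h\le1}\ \frac q{hz^q}\Big(1+\frac1s-\frac1z-\frac{z^s}sG_s(h)\Big), \tag{14}$$

with $\chi_c(2,p)=q$.

**Theorem 4.** *In Model B, fix $\beta$, $\nu$, $r$ and $2/(2+\beta)<p<1$.*

*(i) If $\chi_0>\chi_c(r,p)$, then for all sufficiently small $\kappa$ the oracle triple is the only minimizer at $\lambda_*$. Hence $(r,p)$ is optimal, and the $k$ largest rows of $\hat W$ contain all but $o(m)$ relevant features.*

*(ii) If $\chi_0<\chi_c(r,p)$ and $\nu(1-q)>1$, then $(r,p)$ is not optimal for any sufficiently small $\kappa$.*

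*(iii) For $r\le1$, $\chi_c(r,p)=(p/r)^{2/(2-p)}$. For $r\ge1$, $q\le\chi_c(r,p)\le\chi_c(1,p)$.*

*Proof.* (iii) For $s\le1$ we have $G_s(h)\ge1-h$, and always $1/z+z^s/s\ge1+1/s$. So the bracket in Eqn. (14) is at most $h(1+1/s-1/z)$, with equality at $h=1$. Maximizing over $z$ gives $(p/r)^{1+q}$.

For $s\ge1$ the bracket equals $1-1/z-(y^s-1)/s$ with $y=z(1-h)$, which is nonincreasing in $s$. Taking $z=1$ and $h\to0$ gives $\chi_c\ge q$ for every $r<2$. The case $r=2$ follows.

For the other parts, let $\kappa\to0$. Then $h_*\to0$, $\ell_*\to\bar\ell=\beta/(1+\beta)>1-q$, and $\chi(\ell_*)\to\chi_0$. Put

$$F_0(z,h)=\frac1z+\frac{\chi_0}q\,hz^q+\frac{z^s}sG_s(h).$$

For $r=2$, drop the last term and set $z=1/(1-h)$.

(ii) There is a point with $h>0$ and $F_0(z,h)<1+1/s$. Take $\ell_1=\ell_*$ and $\mu=h-h_*$ in Eqn. (12), with $z$ adjusted to keep $y=1$ if $r=2$. Since $\nu(1-q)>1$, we have $\ell_0<1-q$ for small $\kappa$. So $F\to F_0(z,h)$, while $F_*\to1+1/s$. Lemma 5 excludes optimality.

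(i) In Eqn. (12), replace $\Lambda(\nu-\kappa)g_q(\ell_0)$ by its lower bound $\chi(\ell_*)\mu$, and call the result $\underline F$. It equals $F_*$ at $(z,\ell_1,\mu)=(1,\ell_*,0)$. It suffices to show that this is its only minimizer, because the equality cases of the envelopes then determine the profile.

On $\{\underline F\le F_*\}$, the first term bounds $z$ away from zero. The bounds $hz^q=O(1)$ and $z^sG_s(h)=O(1)$ bound it from above; for $r=2$, use $y=1$ in place of the second bound. Thus minimizers exist. At a minimizer, $g_q(\ell_1)\ge K_q\ell_1$ and Eqn. (14) give

$$1+\frac1s+o(1)\ \ge\ F_0(z,h)\ \ge\ 1+\frac1s+\frac{\chi_0-\chi_c}q\,hz^q.$$

Hence $h\to0$, and then $z\to1$ and $y\to1$. We may therefore use the form in Eqn. (13). Its derivative in $\mu$, at fixed $y$ and $\ell_1$, is at least $\chi_0/q-1-o(1)$. This is positive by (iii), so $\mu=0$.

With $\mu=0$,

$$\underline F=\frac{1+\kappa\beta}y+(1-h_*)\frac{y^s}s+\kappa E_\kappa(y,\ell_1),$$

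$$E_\kappa=-\frac{\ell_1[1+\beta+\kappa\beta(1-\ell_1)]}y+\frac\Lambda q\Big(\frac{(1-h_*)y}{1-\kappa\ell_1}\Big)^qg_q(\ell_1).$$

As $\kappa\to0$ and $y\to1$, the function $E_\kappa$ tends to

$$-(1+\beta)\ell_1+\frac{\bar\ell\,g_q(\ell_1)}{q\,f_q(\bar\ell)}.$$

This limit is convex and diverges at $1$. It has zero derivative and positive second derivative at $\bar\ell$. The minimizing $\ell_1$ therefore tends to $\bar\ell$.

On a fixed small convex neighborhood of $(1,\bar\ell)$, we have $\underline F_{yy}\ge c_0$, $\underline F_{\ell_1\ell_1}\ge c_0\kappa$ and $\underline F_{y\ell_1}=O(\kappa)$, for some $c_0>0$. So $\underline F$ is strictly convex there when $\kappa$ is small. For $r=2$, only $\ell_1$ varies.

Finally, use $\beta(1-h_*)(1-\ell_*)=\ell_*$. At $(y,\ell_1)=(1,\ell_*)$,

$$\underline F_y=-1+h_*+(1-h_*)=0,\qquad \frac{\underline F_{\ell_1}}\kappa=-\frac1{1-h_*}-\frac{\ell_*}{1-\ell_*}+\frac{h_*}{1-h_*}+\frac1{1-\ell_*}=0.$$

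This point is thus the only minimizer. The selection claim follows from Theorem 1. □

As $p\downarrow2/(2+\beta)$, we have $\chi_0\to1$. Theorem 4 therefore gives a simple rule for sufficiently sparse signals: **for any $r>2/(2+\beta)$, every $p$ slightly above $2/(2+\beta)$ is optimal.** Table 1 lists the consequences for the methods of Section 1.

**Table 1:** Optimality in Model B, for $\nu(1-q)>1$ when $p<1$, small $\kappa$, and excluding boundary cases.

| Method | $r$ | $p$ | Optimal? |
|---|---|---|---|
| MTFS | $2$ | $1$ | No |
| RFS | $1$ | $1$ | No |
| E-RFS | $p$ | $<1$ | No |
| RK1U | $2$ | $<1$ | Iff $p>2/(2+\beta)$ and $\chi_0>q$ |
| Peng and Fan | $\le1$ | $<1$ | Iff $p>2/(2+\beta)$ and $r>p\,\chi_0^{-(1-p/2)}$ |

For example, take $\beta=10$, $\nu=3$ and small $\kappa$. Peng and Fan searched $r\in\{0.5,1,2\}$ and $p\in\{0.25,0.5,0.75,1\}$. The optimal pairs on this grid are $p=0.25$ with any of the three values of $r$, and $p=0.5$ with $r\in\{1,2\}$.

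### 5.3 Robustness to outliers

The inequality $r>p$ has a cost, which a constrained formulation avoids.

**Theorem 5.** *(i) Fix $\lambda$ and a matrix $X$ of full row rank. If $r>p$, sending a single response $y_j$ to infinity sends every minimizer of Eqn. (1) to infinity. If $r<p$, the minimizers are bounded uniformly in $Y$.*

*(ii) In Model B, suppose that $r<1$ and that the oracle triple is the only minimizer at $\lambda_*$, as in Theorem 4(i). Then minimizers of*

$$\sum_j\|x_jW-y_j\|^r\quad\text{subject to}\quad\sum_i\|w_i\|^p\le k(\theta_0\ell_*)^{p/2}$$

*have limiting error $R_*$. This remains true if any number of samples with arbitrary features is appended, provided their responses are sufficiently large in norm, depending on $m$ and on the appended features.*

*Proof.* (i) The interpolant $X^+Y$ has objective $O(\|y_j\|^p)$, while any bounded $W$ has objective of order $\|y_j\|^r$. This proves the first claim.

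For $r<p\le1$, comparison with $W=0$ and subadditivity give $(\lambda/p)\sum_i\|w_i\|^p\le(1/r)\sum_j\|x_jW\|^r$. This bounds $W$ independently of $Y$.

(ii) By Lemma 4, $\mathcal J(W_*)=mV+o(m)$ at $\lambda_*$, and the penalty of $W_*$ matches the constraint up to $o(m)$. Hence $(1-o(1))W_*$ is feasible. Any feasible point whose loss is within $o(m)$ of the constrained minimum then has $\mathcal J\le mV+o(m)$, and Theorem 1 applies.

Since $r<1$ and the feasible set is compact, the variation of the appended loss over that set tends to zero as the appended responses grow. Once this variation is at most $1$, the same argument applies. □

Thus, when $\nu\ell_*\ge1$, every optimal pair for Eqn. (1) can be broken by a single outlier.

## 6. Discussions and Conclusion

For Gaussian designs with many responses, the doubly non-convex feature selection problem has an explicit limit and can be approximately minimized in polynomial time. In Model B with enough features, the sign of $r-p$ separates efficiency from robustness. Bayes optimality requires $r>p$, while resistance to arbitrarily large outliers requires $r\le p$. For sparse signals, the constrained formulation can attain the Bayes risk while ignoring gross outliers.

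The results do not cover correlated designs, a fixed number of responses, or class labels in place of a linear model. Theorem 4 requires small $\kappa$ and leaves its boundary cases undecided. For general $\kappa$, Lemma 5 and Eqn. (12) reduce optimality, apart from ties, to an explicit inequality in three variables.
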